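\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[ruled,noline]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\htr}{\mathrm{htr}}
\newcommand{\cM}{\mathcal M}
\newcommand{\algM}{\overline{\mathcal M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\adj}{adj}

\title{A Short Correctness Proof for Deciding Algebraic Inclusion\\
in Bow-Free Acyclic Path Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Ommen (2024) gave a randomized algorithm, working modulo a prime, that
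decides whether the linear model of an acyclic mixed graph satisfies all
algebraic constraints of a bow-free one. We give a short, self-contained proof
of its error bound and running time. One triangular change of basis and the
cancellation of one nonzero polynomial replace the identifiability theory and
algebraic geometry used before. We also show that the published bound can fail
at finitely many primes for a given pair of graphs. Our proof covers every input
for which the bound is true, and drawing the prime at random gives the same
guarantee for all pairs of graphs.
\end{abstract}

\section{Introduction}\label{sec:intro}

Different causal graphs can describe the same observational data, and a causal
discovery method needs to recognize when they do. In linear models with latent
confounders, conditional independences are not enough to settle this, because a
graph may force other polynomials in the covariances to vanish too. This leads
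to the question whether every such constraint of one graph also holds in another.

\Citet{vO24} gave the first efficient algorithm for this question when the graph
supplying the constraints is acyclic and bow-free. The algorithm computes modulo
a prime $p$. The main theorem of that paper (its Theorem~3) states that on $n$
nodes it runs in time $O(n^{\omega+1})$ and has one-sided error at most $D/p$,
where $D$ is the degree bound in \eqref{eq:D} below. The proof draws on the
half-trek identification theorem, on a description of the model by rational
constraints, and on the spurious components of an ideal generated by graphically
represented constraints.

We show that none of this machinery is required. Its place is taken by
Lemmas~\ref{lem:fit} and~\ref{lem:inclusion}, which use only linear algebra and
the fact that a product of nonzero polynomials is nonzero.

The statement itself needs one correction. A nonzero integer polynomial can
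become the zero polynomial modulo $p$, a case that the original proof does not
address. This case does occur, and \emph{read as a claim about every prime, the
theorem is false}: we give an input on which the claimed error bound is below
$0.012$ and the algorithm always answers wrongly. We prove the bound, for the
same algorithm and the same $D$, on all inputs for which it holds. We then remove
the exception by choosing the prime at random.

Section~\ref{sec:prelim} sets up notation and proves the two lemmas, and
Section~\ref{sec:inclusion} completes the proof of the theorem. The correction is
the subject of Section~\ref{sec:prime} and the appendices, on which that proof
does not depend. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} contain
open questions and a conclusion.

\subsection{Related Work}

The closest earlier work is \citet{vO24}, from which we keep the algorithm, the
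degree count and the use of the Schwartz--Zippel lemma. We know of no other proof
of its main theorem. The linear systems solved by the algorithm are those of
\citet{FDD12}, whose half-trek criterion extends the identification result of
\citet{BP02} for bow-free graphs. Our Lemma~\ref{lem:fit} is the bow-free case of
Theorem~1 of \citet{vOM17}, here proved directly, over any field and with an
explicit exceptional set.

That the denominators are nonzero at the identity matrix was observed by
\citet[Proposition~3]{vOD22}. For directed acyclic graphs, the same device
appears in the saturation method of \citet{RP14}; see also
\citet[Appendix~C]{BKMS24}. \Citet{BS24} describe vanishing ideals by saturation
for a general class of birationally parameterized models, and derive exact
equivalence tests. The cancellation in Lemma~\ref{lem:inclusion} is an elementary
form of this idea. Testing integer polynomial identities modulo random primes is
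a standard technique \citep{Sch80}. What we add is the short route to the theorem
and, as far as we know, the first counterexample to its unrestricted form.

\section{Preliminaries}\label{sec:prelim}

An \emph{acyclic directed mixed graph (ADMG)} has directed edges $u\to v$ and
bidirected edges $u\leftrightarrow v$, and no directed cycle. It is a
\emph{bow-free acyclic path diagram (BAP)} if no two nodes are joined by edges of
both kinds. The parameters $\theta=(\Lambda,\Omega)$ of an ADMG $G$ on $n$ nodes
are a matrix $\Lambda$ supported on the directed edges and a symmetric matrix
$\Omega$ supported on the diagonal and the bidirected edges. They give the
covariance matrix
\[
  \phi_G(\theta)=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.
\]
If the longest directed path in $G$ has $\ell_G$ edges, then
$(I-\Lambda)^{-1}=I+\Lambda+\dots+\Lambda^{\ell_G}$. So the entries of $\phi_G$
are integer polynomials of degree at most $2\ell_G+1$.

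The \emph{model} $\cM(G)$ is the image under $\phi_G$ of the open set of real
parameters with $\Omega$ positive definite. It contains $I=\phi_G(0,I)$. The
\emph{algebraic model} $\algM(G)$ is the common zero set of the polynomials that
vanish on $\cM(G)$. Thus $\algM(G)\subseteq\algM(G')$ means that every polynomial
vanishing on $\cM(G')$ vanishes on $\cM(G)$.

Throughout, $G$ is an ADMG and $G'$ is a BAP on the same nodes, which we number
in a topological order of $G'$. Parents $\pa(v)$ and adjacency refer to $G'$. We
write $u\in\htr(v)$ if $G'$ has a directed path to $u$ from $v$ or from a node $t$
with $t\leftrightarrow v$.

The proof of the theorem uses two standard results.
\begin{description}
\item[Schwartz--Zippel lemma] A nonzero polynomial over $\FF_p$ of degree at most
  $D$ vanishes at a uniformly random point with probability at most $D/p$
  \citep{Sch80,Zip79}.
\item[Fast linear algebra] Let $\omega>2$ be such that $n\times n$ matrices can be
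  multiplied in $O(n^\omega)$ field operations. Then inverses, determinants, ranks
  and kernel bases of matrices with at most $n$ rows and columns can be computed
  in $O(n^\omega)$ operations \citep{BH74,IMH82}.
\end{description}

\subsection{The Test Polynomials}

For a symmetric matrix $\Sigma$, write $\ip{x}{y}=x^T\Sigma y$, and let $e_v$ be
the standard basis vectors. Define vectors $y_1,\dots,y_n$ in turn as follows. For
$u\in\pa(v)$, let $m_{uv}=y_u$ if $u\in\htr(v)$, and $m_{uv}=e_u$ otherwise. Put
\begin{equation}\label{eq:y}
\begin{gathered}
  A_v=\bigl(\ip{m_{uv}}{e_t}\bigr)_{u,t\in\pa(v)},\qquad
  b_v=\bigl(\ip{m_{uv}}{e_v}\bigr)_{u\in\pa(v)},\qquad
  d_v=\det A_v,\\
  y_v=d_ve_v-\sum_{t\in\pa(v)}\bigl(\adj(A_v)\,b_v\bigr)_t\,e_t ,
\end{gathered}
\end{equation}
where $\adj$ is the adjugate and an empty determinant is $1$. All entries are
integer polynomials in $\Sigma$. The \emph{test polynomials} are
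\[
  f_{vw}=\ip{y_v}{y_w}\qquad\text{for distinct nonadjacent $v,w$.}
\]
Let $d=\prod_v d_v$. At $\Sigma=I$, induction on $v$ gives $A_v=I$, $b_v=0$ and
$y_v=e_v$. Hence $d(I)=1$.

\subsection{The Test Polynomials Characterize Model Inclusion}

A \emph{candidate} is a list of vectors
$x_v=e_v-\sum_{t\in\pa(v)}\lambda'_{tv}e_t$, that is, the columns of a matrix
$I-\Lambda'$ for $G'$. It is a \emph{fit} for $\Sigma$ if $\ip{x_u}{x_v}=0$ for
all $u\ne v$ not joined by a bidirected edge. These products are the entries of
$(I-\Lambda')^T\Sigma(I-\Lambda')$. So a real positive definite $\Sigma$ lies in
$\cM(G')$ exactly when it has a real fit.

\begin{lemma}\label{lem:fit}
Over any field, a symmetric matrix $\Sigma$ with $d(\Sigma)\neq0$ has a fit iff
all test polynomials vanish at $\Sigma$.
\end{lemma}
\begin{proof}
Let $U_v$ be the set of nodes $u<v$ that have no bidirected edge to $v$. A
candidate is a fit iff each $x_v$ is orthogonal to the span of
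$\{x_u: u\in U_v\}$. Since $G'$ is bow-free, $U_v$ consists of the parents of $v$
and the earlier nodes not adjacent to $v$.

Let $u\in\pa(v)\setminus\htr(v)$. By the definition of $\htr(v)$, all ancestors of
$u$ lie in $U_v$. Iterating $e_u=x_u+\sum_t\lambda'_{tu}e_t$ expresses $e_u$ as
$x_u$ plus a combination of the $x_t$ over proper ancestors $t$ of $u$. So
replacing $x_u$ by $e_u$ for all such $u$ is a unitriangular change of basis of
the span. A candidate is therefore a fit iff, for all $v$,
\begin{enumerate}
\item[(i)] $\ip{x_u}{x_v}=0$ for $u\in\pa(v)\cap\htr(v)$, and $\ip{e_u}{x_v}=0$
  for $u\in\pa(v)\setminus\htr(v)$;
\item[(ii)] $\ip{x_u}{x_v}=0$ for $u<v$ not adjacent to $v$.
\end{enumerate}
Exactly one candidate satisfies (i), namely $x_v=y_v/d_v$. Indeed, once this holds
for earlier nodes, condition (i) at $v$ is the system
$A_v(\lambda'_{tv})_t=b_v$ up to nonzero row factors $d_u$, and its unique
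solution is $\adj(A_v)b_v/d_v$. For this candidate, (ii) says that the test
polynomials vanish.
\end{proof}

\begin{lemma}\label{lem:inclusion}
$\algM(G)\subseteq\algM(G')$ iff every $f_{vw}\circ\phi_G$ is the zero polynomial.
\end{lemma}
\begin{proof}
We can cancel $d$: if $g$ is a polynomial and $dg$ vanishes on $\cM(G)$, then
$g\circ\phi_G=0$. This is because $(d\circ\phi_G)(g\circ\phi_G)$ vanishes on a
nonempty open set and so is the zero polynomial, while its first factor equals $1$
at $(0,I)$.

By Lemma~\ref{lem:fit}, each $df_{vw}$ vanishes on $\cM(G')$. If the inclusion
holds, it also vanishes on $\cM(G)$, and cancelling gives $f_{vw}\circ\phi_G=0$.

Conversely, suppose all $f_{vw}\circ\phi_G$ are zero, and let $g$ vanish on
$\cM(G')$. By Lemma~\ref{lem:fit}, each $\Sigma\in\cM(G)$ has $d(\Sigma)=0$ or
lies in $\cM(G')$. So $dg$ vanishes on $\cM(G)$, and by cancelling, so does $g$.
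\end{proof}

\section{Algorithms}\label{sec:algorithms}

Lemma~\ref{lem:inclusion} reduces model inclusion to polynomial identities, which
can be checked at a random point. We first analyse this check for a given prime,
and then consider how the prime should be chosen.

\subsection{Testing Model Inclusion}\label{sec:inclusion}

Algorithm~\ref{alg:inclusion} is Algorithm~2 of \citet{vO24}, where our $y_v$ are
the columns of the matrix $\tilde\Lambda'$. The original skips those $y_v$ on
which no test polynomial depends. It thus performs a subset of the same work and
returns the same answer on each sample.

\begin{algorithm}[ht]
\KwIn{An ADMG $G$, a BAP $G'$, and a prime $p$}
Draw the parameters $\theta$ of $G$ independently and uniformly from $\FF_p$\;
Compute $\Sigma=\phi_G(\theta)$, and then $y_1,\dots,y_n$ by \eqref{eq:y}\;
Return \texttt{true} if $y_v^T\Sigma y_w=0$ for all distinct $v,w$ nonadjacent in
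$G'$, and \texttt{false} otherwise\;
\caption{Van Ommen's test for $\algM(G)\subseteq\algM(G')$.}\label{alg:inclusion}
\end{algorithm}

As in the original theorem, define
\begin{equation}\label{eq:D}
  a_v=\lvert\pa(v)\rvert+\sum_{u\in\pa(v)\cap\htr(v)}a_u,
  \qquad
  D=(2\ell_G+1)\Bigl(1+\max_{\{v,w\}\text{ nonadjacent}}(a_v+a_w)\Bigr),
\end{equation}
an empty maximum being $0$. Let $c=c(G,G')$ be the greatest common divisor of all
coefficients of all the integer polynomials $f_{vw}\circ\phi_G$, with $c=0$ if
there are no nonzero coefficients.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:inclusion} uses $O(n^{\omega+1})$ operations in $\FF_p$. If
$\algM(G)\subseteq\algM(G')$, it always returns \texttt{true}. Otherwise $c\neq0$,
and it returns \texttt{true} with probability at most $D/p$ if $p\nmid c$, and
with probability $1$ if $p\mid c$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:inclusion}, the inclusion holds iff $c=0$. If $p\mid c$, which
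includes the case $c=0$, then all $f_{vw}\circ\phi_G$ are zero modulo $p$ and the
answer is \texttt{true}. If $p\nmid c$, one of them is nonzero modulo $p$. The
entries of $y_v$ on $\pa(v)\cup\{v\}$ are, up to sign, the maximal minors of
$[A_v\;b_v]$, and row $u$ of this matrix has degree at most $1+\deg m_{uv}$. By
induction, $\deg y_v\le a_v$. So $\deg(f_{vw}\circ\phi_G)\le D$, and the
Schwartz--Zippel lemma gives the bound $D/p$.

Computing $\Sigma$ and the final products takes $O(n^\omega)$ operations, so it
remains to compute each $y_v$ within that bound. A graph search finds $\htr(v)$,
and one matrix product gives $[A_v\;b_v]$. If its rows are dependent, then
$y_v=0$. Otherwise its kernel is the line spanned by $y_v$ (restricted to
$\pa(v)\cup\{v\}$). We then compute a nonzero kernel vector, and fix its scale by
evaluating the minor that belongs to one of its nonzero entries.
\end{proof}

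The published theorem asserts the bound $D/p$ without the condition $p\nmid c$. By
Theorem~\ref{thm:main}, that assertion is true unless $c\ne0$ and $p$ is a prime
factor of $c$ larger than $D$, and in this remaining case it is false.

\subsection{Choosing the Prime}\label{sec:prime}

The remaining case is not empty. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci
numbers.

\begin{example}\label{ex:fib}
Let $r\ge3$ and $N=2r$. Take \emph{main} nodes $1,\dots,N$ and \emph{auxiliary}
nodes $i^-,i^+$ for each main node $i$; these labels are not a topological order.
Let $G$ be the bidirected path
\[
  1^-\leftrightarrow1\leftrightarrow1^+\leftrightarrow
  2^-\leftrightarrow2\leftrightarrow2^+\leftrightarrow\dots\leftrightarrow
  N^-\leftrightarrow N\leftrightarrow N^+ .
\]
For a main node $u$, put
\[
  P_u=\begin{cases}
    \{2,4,\dots,N-2\}&\text{if $u=1$,}\\
    \{u-3,\,u-2,\,u+1\}\cap\{2,\dots,N-1\}&\text{if $u$ is even,}\\
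    \varnothing&\text{otherwise.}
  \end{cases}
\]
In $G'$, auxiliary nodes have no parents, and a main node $u$ has
\[
  \pa(u)=P_u\cup\{u^-,u^+\}\cup\{i^-: i\in P_u,\ i<u\}\cup\{i^+: i\in P_u,\ i>u\}.
\]
Nodes $1$ and $N$ are nonadjacent, and every other pair without a directed edge
gets a bidirected one. This is a BAP: a topological order lists the auxiliary
nodes, the odd nodes from $3$ on, the even nodes in increasing order, and finally
node $1$.

In Appendix~\ref{app:example} we prove that $\algM(G)\nsubseteq\algM(G')$, that
$D\le6r^2+8r+1$, and that $c$ has the same prime factors as $F_{r-2}$. For $r=31$,
the graphs have $186$ nodes and $p=F_{29}=514229$ is prime. Then
$D/p\le6015/514229<0.012$, yet Algorithm~\ref{alg:inclusion} returns the wrong
answer on every sample.
\end{example}

Repeating the test with the same prime is of no use in such a case. Varying the
prime does help, because $c$ cannot have many large prime factors.

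\begin{lemma}\label{lem:height}
$c\le n^D$.
\end{lemma}

The proof repeats the degree count for the sizes of the coefficients, and can be
found in Appendix~\ref{app:height}.

\begin{corollary}\label{cor:random}
Let $Q\ge\max(n,9)$ be an integer, and draw $p$ uniformly from the primes in
$(Q,Q^2]$. For every ADMG $G$ and BAP $G'$, Algorithm~\ref{alg:inclusion} then has
one-sided probability of error at most $2D/Q$.
\end{corollary}
\begin{proof}
For $x\ge17$ there are more than $x/\ln x$ primes up to $x$ \citep{RS62}. So the
interval contains at least $Q^2/(2\ln Q)-Q\ge Q$ primes. If the inclusion fails,
then $1\le c\le n^D$, so at most $D$ of these primes divide $c$. For each of the
others, Theorem~\ref{thm:main} bounds the error by $D/Q$.
\end{proof}

Thus the guarantee $D/p_0$ claimed for a prime $p_0$ is obtained for all pairs of
graphs by taking $Q=\max(2p_0,n,9)$. The test still uses $O(n^{\omega+1})$ field
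operations, on numbers of $O(\log p_0+\log n)$ bits. The prime is drawn
beforehand, in expected time polynomial in $\log Q$, by sampling integers until
one passes a primality test \citep{AKS04}.

\subsection{Testing Model Equivalence}

Two BAPs are algebraically equivalent if each algebraic model contains the other,
so we can run the test of Corollary~\ref{cor:random} in both directions.
Equivalent graphs always pass. Inequivalent graphs pass with probability at most
$2D/Q$, where $D$ belongs to a direction in which inclusion fails. Induction in
\eqref{eq:D} gives $a_v+1\le2^{v-1}$, and hence $D\le(2n-1)2^n$. Primes of
$O(n+\log(1/\varepsilon))$ bits therefore suffice for error probability
$\varepsilon$, for both inclusion and equivalence.

\section{Discussion and Future Work}\label{sec:discussion}

Our proof never needs to know what the test polynomials do where $d=0$, which is
where the spurious components of the original analysis lie. Bow-freeness is used
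once, to place the parents of $v$ in $U_v$. In Lemma~\ref{lem:inclusion}, all we
use about $\cM(G)$ is that it is a set of positive definite matrices that contains
$I$ and is the polynomial image of an open set.

Example~\ref{ex:fib} is large and specially constructed, and it does not conflict
with the experiments of \citet{vO24}. Its two graphs have different skeletons, so
it also does not refute the equivalence test of that paper (its Algorithm~3),
which compares skeletons first. We do not know whether $c>1$ is possible for two
BAPs with the same skeleton, or how few nodes suffice for $c>1$ in general.

\section{Conclusion}\label{sec:conclusion}

The correctness of Van Ommen's inclusion test follows from a change of basis, a
cancellation and a degree count. The published error bound holds at every prime
that does not divide the integer $c(G,G')$, and can fail at one that does. With a
randomly chosen prime, the guarantee holds for all pairs of graphs.

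\appendix

\section{Verification of Example~\ref{ex:fib}}\label{app:example}

Let $K$ be $\mathbb Q$ or $\FF_p$. We work over the field $K(\theta)$ of rational
functions in the parameters of $G$. Then $\Sigma=\phi_G(\theta)=\Omega$ has
independent indeterminates $\sigma_{uv}$ on the diagonal and on the edges of the
path, and zeros elsewhere. We will construct a candidate with $\ip{x_u}{x_v}=0$
for every edge $u\to v$ of $G'$, show that it is the only one, and evaluate
$\ip{x_1}{x_N}$.

\subsection{Reduction to Integers}

For main nodes $u$ and $i$, define
\[
  g_i^\pm=\frac{\sigma_{i\,i^\pm}}{\sigma_{i^\pm i^\pm}}\,e_{i^\pm},
  \qquad
  z_{ui}=e_i-[i\ge u]\,g_i^+-[i\le u]\,g_i^-,
\]
where a bracket is $1$ if its condition holds and $0$ otherwise. The neighbours of
$j^+$ in $G$ are $j$ and $(j+1)^-$, and those of $j^-$ are $j$ and $(j-1)^+$. It
follows that
\begin{equation}\label{eq:aux}
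  \ip{z_{ui}}{e_{j^+}}=0\ \text{ for } j\ge u,
  \qquad
  \ip{z_{ui}}{e_{j^-}}=0\ \text{ for } j\le u .
\end{equation}
Put $\tau_i=\sigma_{ii}-\ip{g_i^+}{g_i^+}-\ip{g_i^-}{g_i^-}$ and, for $i<N$,
$\mu_i=\ip{g_i^+}{g_{i+1}^-}$. These are nonzero elements of $K(\theta)$. For main
nodes $u<v$,
\begin{equation}\label{eq:z}
  \ip{z_{ui}}{z_{vj}}=\begin{cases}
    \tau_i&\text{if $u\le i=j\le v$,}\\
    \mu_i&\text{if $u\le i$ and $j=i+1\le v$,}\\
    0&\text{in all other cases with $i\ne j$.}
  \end{cases}
\end{equation}
The first case uses $\ip{e_i}{g_i^\pm}=\ip{g_i^\pm}{g_i^\pm}$ and
$\ip{g_i^+}{g_i^-}=0$. For $i\neq j$, the two supports can only be joined in $G$
by the edge $i^+\leftrightarrow j^-$ with $j=i+1$, which gives the second case, or
by $j^+\leftrightarrow i^-$ with $i=j+1$. The latter would require
$v\le j<i\le u$, which is impossible.

Starting from $\kappa_1=1$, define nonzero $\rho_i,\kappa_i\in K(\theta)$
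successively by
\[
  \rho_i\kappa_i\tau_i=1,\qquad \rho_i\kappa_{i+1}\mu_i=-1 .
\]
Let $w_{ui}=\rho_i/\rho_u$ for $i\ge u$, and $w_{ui}=\kappa_i/\kappa_u$ for
$i\le u$. Write $S_u=P_u\cup\{u\}$. Given integers $\gamma_{ui}$ with
$\gamma_{uu}=1$ and $\gamma_{ui}=0$ for $i\notin S_u$, set
\[
  x_u=\sum_{i\in S_u}\gamma_{ui}\,w_{ui}\,z_{ui}
\]
for main nodes, and $x_t=e_t$ for auxiliary nodes. This is a candidate for $G'$,
and by \eqref{eq:aux}, $\ip{x_t}{x_u}=0$ for each auxiliary parent $t$ of $u$. If
$u<v$ are main nodes with $S_u\cap S_v\subseteq\{u,\dots,v\}$, then \eqref{eq:z}
gives $\rho_u\kappa_v\ip{x_u}{x_v}=B(u,v)$, where
\[
  B(u,v)=\sum_{i=u}^{v}\gamma_{ui}\gamma_{vi}
        -\sum_{i=u}^{v-1}\gamma_{ui}\gamma_{v,i+1}.
\]

\subsection{The Fibonacci Recurrence}

Let $t_0=t_1=1$ and $t_s=t_{s-2}-t_{s-1}$. Then $t_2=0$, and
$t_s=(-1)^{s-1}F_{s-2}$ for $s\ge3$. Choose $\gamma_{ui}=1$ for even $u$ and
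$i\in P_u$, and $\gamma_{1,2s}=t_s$ for $1\le s<r$. The table lists all pairs of
main nodes joined by a directed edge, followed by the pair $(1,N)$. In it, $u$ is
even.
\[
\begin{array}{llll}
  \text{pair}&\text{range}&\text{intersection of the sets }S&B\\ \hline
  (u,u+1)&2\le u\le N-2&\{u+1\}&1-1=0\\
  (u-2,u)&4\le u\le N&\{u-2\}&1-1=0\\
  (u-3,u)&6\le u\le N&\{u-3\}&1-1=0\\
  (1,2)&&\{2\}&t_1-1=0\\
  (1,2s)&2\le s<r&\{2s-2,\,2s\}&t_{s-1}+t_s-t_{s-2}=0\\
  (1,N)&&\{N-2\}&t_{r-1}-t_{r-2}=-t_r
\end{array}
\]
Each intersection lies in the interval spanned by its pair, as required, and
supplies the terms of the first sum in $B$. The second sum has a single
contributing index. In the first four rows it is $i=u$, $u-1$, $u-3$ and $1$,
respectively. For a pair $(1,2s)$ with $2\le s\le r$, it is $i=1$ if $s=2$ and
$i=2s-4$ otherwise.

So our candidate has $\ip{x_u}{x_v}=0$ for all edges $u\to v$, and
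$\ip{x_1}{x_N}=\pm F_{r-2}/(\rho_1\kappa_N)$.

No other candidate satisfies these edge equations. To see this, note that
$\rho_{i+1}/\rho_i=-\mu_i/\tau_{i+1}$ and $\kappa_i/\kappa_{i+1}=-\mu_i/\tau_i$.
Hence each $x_u$ is defined at $\Sigma=I$ and equals $e_u$ there. The matrix
$(\ip{x_u}{e_t})_{u,t\in\pa(v)}$ thus specializes to the identity, and so is
invertible over $K(\theta)$. Following a topological order, the edge equations
therefore determine each $x_v$.

A fit must satisfy the edge equations and $\ip{x_1}{x_N}=0$, and nothing more. So
$\Sigma$ has a fit over $K(\theta)$ iff $F_{r-2}=0$ in $K$. Also
$d(\Sigma)\neq0$, since $d(I)=1$. By Lemma~\ref{lem:fit}, the only test polynomial
satisfies $f_{1N}\circ\phi_G=0$ in $K[\theta]$ iff $F_{r-2}=0$ in $K$. Taking
$K=\mathbb Q$ and using Lemma~\ref{lem:inclusion} shows that
$\algM(G)\nsubseteq\algM(G')$. Taking $K=\FF_p$ shows that $p\mid c$ iff
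$p\mid F_{r-2}$.

\subsection{The Degree Bound}

We have $a_t=0$ for auxiliary nodes and $a_u=2$ for odd $u\ge3$. An even node $u$
has at most eight parents. At most two of them are odd, and the only possible even
one is $u-2$. So $a_2\le12$ and $a_u\le12+a_{u-2}$, which gives $a_{2s}\le12s$.
Node $1$ has $2r$ parents, so $a_1\le2r+\sum_{s<r}12s=6r^2-4r$. As $\ell_G=0$, we
obtain $D=1+a_1+a_N\le6r^2+8r+1$.

\section{Proof of Lemma~\ref{lem:height}}\label{app:height}

\begin{proof}
Let $\norm{g}$ be the sum of the absolute values of the coefficients of a
polynomial $g$. This norm is subadditive and submultiplicative. For a vector, we
sum the norms of its entries.

We show by induction that $\norm{y_v}\le n^{a_v}$. Let $k=\lvert\pa(v)\rvert<n$.
Each entry in row $u$ of $[A_v\;b_v]$ has norm at most $\norm{m_{uv}}$. Expanding
the $k+1$ maximal minors, and using $(k+1)!\le n^k$, we get
\[
  \norm{y_v}\le(k+1)!\prod_{u\in\pa(v)}\norm{m_{uv}}
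  \le n^k\prod_{u\in\pa(v)\cap\htr(v)}n^{a_u}=n^{a_v}.
\]
So $f_{vw}$ has norm at most $n^{a_v+a_w}$ and degree at most $a_v+a_w+1$.

At most $\sum_{j=0}^{\ell_G}(n-1)^j\le n^{\ell_G}$ directed paths of $G$ end in a
given node. Each column of $(I-\Lambda)^{-1}$ therefore has norm at most
$n^{\ell_G}$, and each entry of $\phi_G$ has norm at most $n^{2\ell_G}$. Hence
\[
  \norm{f_{vw}\circ\phi_G}\le n^{a_v+a_w}\,n^{2\ell_G(a_v+a_w+1)}\le n^D .
\]
If $c\ne0$, it divides a nonzero coefficient of one of these polynomials, so
$c\le n^D$.
\end{proof}

\end{document}
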